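# Sharp Coupling Times and a Transition at β = 2γ in a Caricature of a Spin Glass

Claude

*Autonomous unpublished manuscript*

Each configuration of $N$ Ising spins independently receives energy $-\log N$ with probability $N^{-\gamma}$, and energy $0$ otherwise. Two Gibbs Samplers at inverse temperature $\beta$ start independently from equilibrium and are driven by the same noise. For all $0<\gamma<1$ and $\beta>0$ we prove that their coupling time $\tau$ satisfies
$$\log\tau=2N^{1-\gamma}\big[(\beta\wedge\gamma)\log N+\chi+o(1)\big]$$
in probability, with an explicit constant $\chi$. Before coupling, the distance between the samplers settles on a plateau, and we determine the exponential rate of the time needed to reach any level a fixed factor or more below it. The plateau lies at $N^{1-\gamma+\beta}$ for $\beta<\gamma$, at $(\sqrt2-1)N$ for $\gamma<\beta<2\gamma$, and at $N/2$ for $\beta>2\gamma$. Thus there is a further dynamical phase transition at $\beta=2\gamma$. The lines $\beta=\gamma$ and $\beta=2\gamma$ are included. All results concern the random medium itself. The proofs combine test functions with a last-exit decomposition at atypical sites.

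**KEY WORDS:** Gibbs Sampler; coupling time; damage spreading; random medium; large deviations.

## INTRODUCTION

A common test of a Monte Carlo algorithm is to feed the same random numbers to two copies and watch their distance. In spin glasses this distance can stay large for a very long time. The effect is known as *damage spreading*, and the evidence for it is mostly numerical.[1,4,8]

Cassandro, Galves and Picco[3] studied it rigorously for independent energies with two values. For $\gamma>1$ the coupling time is asymptotic to $N\log N$, as it is without disorder. For $\gamma<1$ they found a transition at $\beta=\gamma$. The strongest results known to us for $\gamma<1$ are those of Frigessi and den Hollander.[5] Let $\tau(M)$ be the first time the distance is at most $M$. Their Theorems 4(ii) and 5 state that, with probability tending to one:

- If $\beta<\gamma$, $2\gamma-\beta<1$ and $\delta<1$, then $\log\tau(\delta N^{1-\gamma+\beta})>KN^{1-2\gamma+\beta}$.
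- If $\beta>\gamma$ and $\delta<1/3$, then $K_1N^{1-\gamma}<\log\tau(\delta N)<K_2N^{1-\gamma}$.

The constants are unspecified. For $\beta<\gamma$ they obtain the order $N^{1-\gamma}$ only in a mean-field version of the model. They give no upper bound for the coupling time $\tau=\tau(0)$.

We prove the following for all $0<\gamma<1$ and $\beta>0$. The copies start independently from equilibrium, or from a deterministic pair at distance at least $(\frac12-o(1))N$.

A. We determine $\log\tau$ up to an error $o(N^{1-\gamma})$. Its order is $N^{1-\gamma}\log N$.

B. We locate the level that separates polynomial from stretched-exponential hitting times, and compute the exact rate below it. For instance, for all $\beta<\gamma$ and $0<\delta<1$,
$$\log\tau(\delta N^{1-\gamma+\beta})\sim2(\delta-1-\log\delta)N^{1-\gamma}.$$

C. This level is a plateau for the distance, and it jumps at $\beta=2\gamma$. The low-temperature regime of refs. 3 and 5 therefore consists of two phases.

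Two points in ref. 5 need amending. First, Theorem 4(i) there asserts that a distance $o(N)$ is reached in time $O(N)$. This is impossible, because a positive fraction of the spins has not been updated by then. Theorem 2 below supplies the missing logarithm and its constant. Second, slow coupling does not signal slow convergence to equilibrium in this model. A standard comparison argument[7] gives polynomial mixing in every medium (see Lemma 6).

From ref. 5 we take the reduction to colors and distance, the mean-field transitions, and the idea of singling out pairs with typical neighborhoods. Drift arguments with test functions are classical (see, e.g., ref. 6). The main difficulty is that one cannot expect to avoid atypical neighborhoods for a time as long as $\tau$. We show that few *distinct* atypical sites are met in any polynomial time window, and then cut the trajectory at the last visits to these sites. The upper bound also uses a high-moment argument with independent copies, as in Bordenave, Caputo and Salez.[2]

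Section 1 contains the model, the theorems and their interpretation. Section 2 computes the transitions from pairs with typical neighborhoods. Sections 3 and 4 construct the test functions. Section 5 controls the random medium and completes the proofs.

## 1. MODEL AND THEOREMS

### 1.1. Random Energy

Fix $0<\gamma<1$ and $\beta>0$, and abbreviate
$$w=N^{-\gamma},\qquad v=\frac1{1+N^\beta},\qquad m=N^{1-\gamma},\qquad \ell=N^{\beta\wedge\gamma},\qquad L=m\ell. \tag{1.1}$$
Thus $L=N^{1-\gamma+\beta}$ if $\beta<\gamma$, and $L=N$ otherwise.

The elements of $\Sigma=\{-,+\}^N$ are called sites. Under $\bar P$, each site is independently *black*, $H(\sigma)=-\log N$, with probability $w$, and otherwise *white*, $H(\sigma)=0$. The Gibbs measure is $\pi_H(\sigma)=e^{-\beta H(\sigma)}/Z_H$.

### 1.2. Coupled Dynamics

The *noise* consists of independent uniform variables $i(t)\in\{1,\dots,N\}$ and $U(t)\in(0,1]$. In the step from $t$ to $t+1$, spin $i(t)$ is set to $-$ if $U(t)$ is at most the conditional $\pi_H$-probability of $-$ given the other spins. Otherwise it is set to $+$. A proposed flip is therefore made with probability $\frac12$ between equal colors, $1-v$ from white to black, and $v$ from black to white.

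Let $x(t)=(\sigma(t),\xi(t))$ consist of two such chains with the same medium and noise. Write $d(\cdot,\cdot)$ for the Hamming distance, $d(t)=d(\sigma(t),\xi(t))$, and
$$\tau(M)=\inf\{t\ge0:d(t)\le M\},\qquad \tau=\tau(0).$$
We use $P_x^H,E_x^H$ for a given medium and starting pair, and $P,E$ for the joint law of medium and dynamics. The theorems assume:

**(S)** Either $x(0)$ has law $\pi_H\times\pi_H$ given $H$, or $x(0)$ is deterministic and $\liminf d(0)/N\ge\frac12$.

### 1.3. Theorems

Table I defines a number $y_*$ and a function $h:(0,y_*)\to[0,1)$.

**Table I**

| Regime | $y_*$ | $h(y)$ |
|---|---|---|
| $\beta<\gamma$ | $1$ | $y$ |
| $\beta=\gamma$ | $(\sqrt{17}-3)/4$ | $2y/[(1+y)(1-2y)]$ |
| $\gamma<\beta<2\gamma$ | $\sqrt2-1$ | $y(1-y)/[(1+y)(1-2y)]$ |
| $\beta=2\gamma$ | $2\sqrt3-3$ | the root $u\in(0,1)$ of (1.2) |
| $\beta>2\gamma$ | $1/2$ | $0$ |

The equation in the fourth row is
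$$u(1-2y)\big[y(3+y)+2(1-u)(1-2y)\big]-y^2(1-y)=0. \tag{1.2}$$
Its left side is a concave quadratic in $u$, negative at $0$ and equal to $y(3-6y-y^2)>0$ at $1$. So the root is unique and simple. In all five cases $h$ is smooth and $h(y)=O(y)$ as $y\downarrow0$. Put
$$\Phi_N(M)=\sum_{M<d<y_*L}\log\Big(1+\frac{2m\,[1-h(d/L)]}{d}\Big). \tag{1.3}$$

**Theorem 1.** Let $0<\gamma<1$ and $\beta>0$, and assume (S). If $0\le M_N\le\delta L$ for some $\delta<y_*$, then in probability
$$\frac{\log\tau(M_N)-\Phi_N(M_N)}{N^{1-\gamma}}\to0. \tag{1.4}$$
In particular, in probability,
$$\frac{\log\tau(\delta L)}{N^{1-\gamma}}\to2\int_\delta^{y_*}\frac{1-h(y)}y\,dy\qquad(0<\delta<y_*), \tag{1.5}$$
$$\frac{\log\tau}{2N^{1-\gamma}}-(\beta\wedge\gamma)\log N\to\chi:=1+\log\frac{y_*}2-\int_0^{y_*}\frac{h(y)}y\,dy. \tag{1.6}$$
These limits also hold in $\bar P$-probability when $\tau(M)$ is replaced by the worst-case mean $\max_xE_x^H\tau(M)$.

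In the regimes $\beta<\gamma$, $\gamma<\beta<2\gamma$ and $\beta>2\gamma$, the constant $\chi$ equals $-\log2$, $1+\frac43\log\frac{\sqrt2-1}2$ and $1-\log4$, respectively.

**Theorem 2.** Let $0<\gamma<1$, $\beta>0$ and $\delta>y_*$, and assume (S).

(i) If $\beta<\gamma$, then $\tau(\delta L)/(N\log N)\to\gamma-\beta$ in probability.

(ii) If $\beta\ge\gamma$, then $\tau(\delta L)/N^{1+\beta-\gamma}$ is bounded in probability.

**Theorem 3.** Let $0<\gamma<1$, $\beta>0$ and $\varepsilon>0$, and assume (S). For deterministic times with $N^{\beta+5}\le t_N\le\exp[\Phi_N(0)-\varepsilon N^{1-\gamma}]$, we have $d(t_N)/L\to y_*$ in probability.

### 1.4. Discussion

The following heuristics explain Table I and are not used in the proofs. Put $\Delta=d/N$. A period with both components white lasts about $1/(2w)$ steps and lowers the distance by $\Delta/(2w)$. A period with one black component lasts about $1/(v+w)$ steps and raises it by $(\frac12-\Delta)/(v+w)$. For $\beta<\gamma$ these periods alternate, and they balance at $d=L$.

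For $\beta>\gamma$ the second component turns black before the first escapes. The resulting black–black period leads back to white–white with probability $(1-\Delta)/(1+\Delta)$. If its displacement is ignored, the balance reads $1-2\Delta=\Delta(1-\Delta)/(1+\Delta)$, which gives $\Delta=\sqrt2-1$.

Black components are not immobile, however. In a black–black period they make of order $N^{\beta-\gamma}$ jumps between black sites, whereas the other periods contain of order $N^\gamma$ jumps. For $\beta>2\gamma$ the jumps between black sites dominate, and they drive $\Delta$ to $\frac12$.

## 2. GOOD PAIRS AND MEAN-FIELD TRANSITIONS

Throughout, $N$ is large. The letter $C$ denotes varying positive constants that may depend on $\beta,\gamma$ and other fixed parameters, but not on $N$, $H$ or the starting pair. Distance levels are rounded down when necessary. Set
$$\alpha=\tfrac1{10}\min\{\beta,\gamma,1-\gamma\},\qquad \omega=N^{-\alpha},\qquad k=\lceil N^{3\alpha}\rceil,\qquad d_0=\lceil m/\log^2N\rceil,$$
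$$R=\lceil\log^2N\rceil,\qquad\lambda=N^{-\beta-2},\qquad T_0=\lceil N^{\beta+2}\rceil,\qquad T=\lceil N^{\beta+5}\rceil.$$
Note that $v,w\le\omega$, that $k\le\omega m/4$, and that $N^{Ck^2}=e^{o(m)}$. We write $Q$ for the transition operator of the pair, or of one component, in a given medium.

### 2.1. Transition Probabilities

Let $\sigma^i$ be $\sigma$ with spin $i$ flipped, let $B(\sigma)=\{i:\sigma^i\text{ is black}\}$, and let $I=\{i:\sigma_i\ne\xi_i\}$. We call $\sigma$ *typical for* $\xi$ if
$$\big|\,|B(\sigma)\cap S|-w|S|\,\big|\le\omega m\qquad\text{for }S=I,\ I^c,\ B(\xi). \tag{2.1}$$
A pair is *good* if each component is typical for the other, and *bad* otherwise. At a good pair, $|B(\sigma)|$ and $|B(\xi)|$ are within $2\omega m$ of $m$, and $|B(\sigma)\cap B(\xi)|\le3\omega m$.

Let $c\in\{0,1,2\}$ count the black components, and put $(r_0,r_1,r_2)=(w,1/\ell,v)$. We consider three kinds of one-step probabilities:

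- $p_\pm$, that $c$ stays fixed and $d$ changes by $\pm1$;
- $p_{cc'}$, that $c$ changes to $c'$;
- $p_\downarrow$, that $c$ changes and $d$ decreases.

The next lemma shows that good pairs follow the mean-field kernel of ref. 5, Table II, to leading order.

**Lemma 1.** At a good pair, with $\Delta=d/N$, we have $p_-\le\Delta$, $p_\downarrow\le2r_c(\Delta+\omega)$, and:

| $c$ | $p_+$ | $p_-$ | Changes of $c$ |
|---|---|---|---|
| 0 | $0$ | $\Delta+O(w(\Delta+\omega))$ | $p_{01}=2w(1+O(\omega))$, $p_{02}=O(\omega w)$ |
| 1 | $\frac12(1-\Delta)+O(\omega)$ | $\frac12\Delta+O(\omega)$ | $p_{10}=v(1+O(\omega))$, $p_{12}=w(1+O(\omega))$ |
| 2 | $w(1-\Delta+O(\omega))$ | $w(\Delta+O(\omega))$ | $p_{20}=v(1-\Delta+O(\omega))$, $p_{21}=v(2\Delta+O(\omega))$ |

*Proof.* Condition on the chosen index $i$, and let $p,p'$ be the two flip probabilities. If $i\notin I$, the flip events are nested. If $i\in I$, they overlap with probability $(p+p'-1)^+$. The distance changes precisely when exactly one component flips. It then decreases if $i\in I$ and increases otherwise. This gives $p_-\le\Delta$.

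A black component turns white through an index in $I$ with probability at most $v\Delta$. By (2.1), a white one turns black through such an index with probability at most $w(\Delta+\omega)$. This bounds $p_\downarrow$.

Let $c=0$. If both proposed sites are white, a disagreement at $i$ is removed and an agreement is kept. If exactly one is black, $c$ becomes 1 with probability $1-v$. The indices with both black form a fraction $O(\omega w)$. An increase of $d$ requires a move to a black site.

Let $c=1$, with $\sigma$ black. For all but a fraction $O(w)$ of the indices, both proposed sites are white and $(p,p')=(v,\frac12)$. This gives $p_\pm$, and also $p_{10}$ because $p_{10}\le v$. A change to $c=2$ requires $i\in B(\xi)$, and then has probability at least $1-2v$.

Let $c=2$. If both proposed sites are white, then for $i\notin I$ both components escape with probability $v$, and for $i\in I$ exactly one escapes with probability $2v$. The other indices contribute $O(vw)$ to changes of $c$. If exactly one proposed site is black, that component moves alone with probability $\frac12+O(v)$. Counting such indices in $I$ and $I^c$ by (2.1) gives $p_\pm$. ∎

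### 2.2. Exponential Test Functions

Let $a=\lim v\ell=1\{\beta\le\gamma\}$ and $b=\lim w\ell=1\{\beta\ge\gamma\}$. Let $\kappa=\lim w/(v\ell)$, which equals $0$, $1$ or $\infty$ according as $\beta<2\gamma$, $\beta=2\gamma$ or $\beta>2\gamma$. For $0<y<y_*$, $0<u<1$ and $g_1,g_2>0$, put $q=(1-u)(1-2by)/y>0$ and
$$\begin{aligned}
A_0&=2(g_1-u),\\
A_1&=-qg_1+a(1-g_1)+b(g_2-g_1),\\
A_2&=-2\kappa qg_2+(1-by)(1-g_2)+2by(g_1-g_2).
\end{aligned} \tag{2.2}$$

**Lemma 2.** Let $J\subset(0,y_*)$ be a compact interval, and let $u:J\to(0,1)$ be Lipschitz.

(i) Let $g_0=1$, and let $g_1,g_2$ be positive Lipschitz functions on $J$. Suppose that $f>0$ and, for $d/L\in J$,
$$\frac{f(d-1)}{f(d)}=1+\frac{2m[1-u(d/L)]}d,\qquad F=g_c(d/L)f(d). \tag{2.3}$$
Then, uniformly over good pairs with $(d\pm1)/L\in J$,
$$\frac{QF-F}{r_cf(d)}=A_c+o(1),$$
where $A_c$ is evaluated at $y=d/L$. For $c=2$ and $\kappa=\infty$ this means that the left side tends to $-\infty$.

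(ii) If $u>h$ on $J$, then $g_1,g_2$ can be chosen so that $A_0,A_1,A_2<0$ on $J$. If $u<h$ on $J$, they can be chosen so that $A_0,A_1,A_2>0$ on $J$.

*Proof.* (i) Put $z=2(1-u)/(\ell y)$. Then $f(d\pm1)/f(d)=1\mp z+o(1/\ell)$, and a unit change of $d$ changes $g_c$ by $O(1/L)=o(1/\ell)$. Hence
$$\frac{QF-F}{f(d)}=g_c(p_--p_+)z+(p_-+p_+)\,o(1/\ell)+\sum_{c'\ne c}p_{cc'}\big(g_{c'}-g_c+o(1)\big).$$
Insert Lemma 1 and $\Delta=yw\ell$.

(ii) If $\kappa=\infty$, then $h=0$ and we take $g_1=g_2=u/2$. Otherwise the linear system $A_1=A_2=0$ in $(g_1,g_2)$ is nonsingular. Its solution is positive and has $g_1=1/(1+q\Gamma)$, where, in the first four rows of Table I,
$$\Gamma=1,\qquad\frac{1+y}2,\qquad\frac{1+y}{1-y},\qquad\frac{3+y+2q}{1-y}.$$
Thus $u-g_1$ has the sign of $u\Gamma(1-2by)-y$. By Table I and (1.2), this is the sign of $u-h$. Now solve $A_1=A_2=-\varepsilon$ if $u>h$, and $A_1=A_2=\varepsilon$ if $u<h$. For small $\varepsilon>0$ the solution is positive and Lipschitz, and $A_0$ keeps its sign. ∎

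## 3. TEST FUNCTION FOR THE LOWER BOUND

To reach the coupling time itself, the test function must extend down to distance zero.

**Lemma 3.** For every $\varepsilon>0$ there are a constant $\delta_1<y_*$, a nonincreasing function $f$ on $\{0,\dots,N\}$, and a function $F$ of $(c,d)$ with the following properties.

(i) We have $f(d)=1$ for $d\ge\delta_1L$, $f(d-1)\le Nf(d)$, $f(0)\le e^N$ and $f/N\le F\le Cf$. Moreover,
$$\log f(M)\ge\Phi_N(M)-\varepsilon m\qquad\text{for all }M. \tag{3.1}$$

(ii) At every good pair, $QF\le(1-\lambda)F+C$.

(iii) For a site $\eta$, put $f_\eta(\xi)=f(d(\xi,\eta))$. If $\xi$ is typical for $\eta$, then $Qf_\eta(\xi)\le f_\eta(\xi)+C$.

*Proof.* **1. Choice of $f$.** On $(0,\delta_1]$ put
$$u(y)=\max\{h(y)+\varepsilon'y,\ \min(y^{\alpha/2},\varepsilon')\}.$$
Choose $\delta_1$ close to $y_*$, and then $\varepsilon'>0$ small, so that $h<u<1$ and
$$2\log\frac{y_*}{\delta_1}+2\int_0^{\delta_1}\frac{u-h}y\,dy<\varepsilon. \tag{3.2}$$
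Define
$$\bar y_d=\frac{d\vee d_0}L,\qquad z_d=\frac{2m[1-u(\bar y_d)]}{d\vee d_0},\qquad f(d)=\prod_{d<j\le\delta_1L}(1+z_j).$$
The terms of (1.3) with $d\le d_0$ contribute $O(d_0\log N)=o(m)$. Since $\log(1+\cdot)$ is 1-Lipschitz on $[0,\infty)$, (3.1) follows from (3.2) by Riemann summation. Also $\log f(0)=O(m\log N)$. Uniformly for $d+1\le\delta_1L$,
$$z_d\le2\log^2N,\quad z_{d+1}\sim z_d,\quad\Delta z_d\le2w(1-u),\quad(\Delta+\omega)z_d=O(\omega\log^2N). \tag{3.3}$$

**2. Choice of $F$.** Take $\delta_0\le\frac1{10}$ so small that $u(y)=y^{\alpha/2}\le\frac12$ on $(0,\delta_0]$. On this interval the choice $(g_1,g_2)=(u/2,2)$ gives
$$A_0=-u,\qquad A_1\le3-qu/2,\qquad A_2\le-(1-by).$$
All three are negative if $\delta_0$ is small, because $qu\to\infty$ as $y\downarrow0$.

Use this choice on $(0,\delta_0/2]$ and the choice from Lemma 2(ii) on $[\delta_0,\delta_1]$. In between, use their convex combination with linearly varying weights. The $A_c$ are affine in $(g_1,g_2)$, so they remain negative. Extend $g_1,g_2$ as constants beyond $\delta_1$, and set $F=g_c(\bar y_d)f(d)$ with $g_0=1$. Since $u(\bar y_d)\ge\sqrt\omega$, part (i) holds.

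Part (ii) follows from Lemma 2(i) when $\delta_0L/4\le d\le\delta_1L-1$. For larger $d$ it holds because $F$ and $QF$ are bounded.

**3. Small distances.** Let $d<\delta_0L/4$. Write $u=u(\bar y_d)$, $z=z_d$ and $\hat z=z/(1+z)$. By (3.3), $p_\downarrow z=o(r_cu)$.

For $c=0$, Lemma 1 gives
$$QF/F-1\le2w(1-u)-2w+wu+o(wu)\le-wu/2.$$

For $c=1$, a unit increase of $d$ multiplies $g_1$ by at most $1+1/(d\vee d_0)$. This is $1+o(\hat z)$, because $z\ge m/(d\vee d_0)$. So the moves counted by $p_+$ contribute at most $-\hat z/3$ to $QF/F-1$. Those counted by $p_-$ contribute at most $\Delta z\le2/\ell$. Changes of $c$ contribute at most $(4/u)(p_{10}+p_{12}+p_\downarrow z)\le12/(\ell u)$. Furthermore,
$$\hat z\ell u\ge\tfrac12\min\{\ell u,z\ell u\}\ge\tfrac12\min\{\ell\sqrt\omega,\delta_0^{-1/2}\}.$$
For $\delta_0$ small enough, we conclude that $QF/F-1\le-\hat z/6\le-w/12$.

For $c=2$, the moves that preserve $c$ contribute
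$$\hat z\big[p_-(1+z)-p_+(1+o(1))\big]=\hat zw\,(2\Delta-1+o(1))\le0.$$
Changes of $c$ have probability at least $v/2$ and reduce $g_c$ from 2 to at most 1. They contribute at most $-v/4+p_\downarrow z\le-v/5$.

In each case $QF\le(1-\lambda)F$, which completes (ii).

**4. One component.** Let $\xi$ be typical for $\eta$, and let $d=d(\xi,\eta)$. By (2.1), the distance to $\eta$ decreases with probability $r(\Delta+O(\omega))$ and increases with probability $r(1-\Delta+O(\omega))$. Here $r=\frac12$ if $\xi$ is white, and $r=v+(\frac12-v)w$ if $\xi$ is black. For $d+1\le\delta_1L$, (3.3) gives
$$Qf_\eta/f_\eta-1=r\,\frac{z_d}{1+z_d}\,(2\Delta-1+o(1))\le0,$$
since $\Delta$ stays below $\frac12$ by a fixed amount. For larger $d$, $Qf_\eta$ is bounded. ∎

## 4. TEST FUNCTIONS FOR THE UPPER BOUND

### 4.1. Below the Plateau

Let $\phi\ge1$ be a nonincreasing function of $d$, and let $G$ be a function of $(c,d)$. We call $(G,\phi)$ *admissible on* $[M,M']$ if:

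- $\phi(d-1)\le N\phi(d)$ and $m/C\le\log\phi(M')\le\log\phi(M)\le Cm\log N$;
- $0\le G\le C\phi$, with $G=\phi$ when $c=0$;
- $QG\ge(1+\lambda)G-C$ at all good pairs with $d>M$.

Admissibility passes to subintervals.

**Lemma 4.** (i) There is an admissible pair on $[d_0,N]$ with $\phi(d-1)/\phi(d)=1+2m(1+\sqrt\omega)/d$.

(ii) Let $\beta\le2\gamma$, $0<\delta<\delta'<y_*$ and $0<\varepsilon<1$. There is an admissible pair on $[\delta L,\delta'L]$ with $\phi(d-1)/\phi(d)=1+2m[1-(1-\varepsilon)h(d/L)]/d$ on that interval.

*Proof.* (i) Take $\phi(N)=e^m$ and $G=\phi\,1\{c=0\}$. There is nothing to check if $c\ne0$. If $c=0$ and $d>d_0$, Lemma 1 gives
$$QG/G-1=2w(1+\sqrt\omega)-2w+O(w\omega\log^2N)\ge\lambda.$$

(ii) Pick $\delta''\in(\delta',y_*)$. Apply Lemma 2 with $J=[\delta/2,\delta'']$ and $u=(1-\varepsilon)h$, choosing all $A_c>0$. Extend $f,g_1,g_2$ as constants outside the corresponding range, and normalize $f$ to equal 1 above it. Take $(G,\phi)=(F,f)$. For $d+1>\delta''L$ the required inequality holds because $G$ is bounded. ∎

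### 4.2. Above the Plateau

**Lemma 5.** Let $\delta>y_*$ and let $\varepsilon>0$ be sufficiently small.

(i) There is a function $\Psi$ on the pairs with $d>\delta L-1$ such that $Q\Psi\le\Psi-1$ at good pairs with $d>\delta L$, and $0\le\Psi\le t_*$, where
$$t_*=\begin{cases}(1+\varepsilon)(\gamma-\beta)N\log N+CN,&\beta<\gamma,\\ CN^{1+\beta-\gamma},&\beta\ge\gamma.\end{cases}$$

(ii) There are a constant $\theta\in(0,1)$ and a function $Y=e^{\theta d/\ell+O(1)}$ such that $QY\le(1-\lambda)Y+Ce^{\theta\delta m}$ at all good pairs.

*Proof.* We use $V=d+\ell\nu_c$ with $\nu_0=0$, and compute its drift from Lemma 1 at good pairs with $d>\delta L$.

For $\beta<\gamma$, take $\nu_1=\frac12+\varepsilon$ and $\nu_2=1$, with $\varepsilon<\frac18$ and $1+4\varepsilon<\delta$. Then
$$QV-V=\begin{cases}-(1+o(1))\,[d-(1+2\varepsilon)L]/N,&c=0,\\-\Delta-\varepsilon+o(1),&c=1,\\-1+2\varepsilon\Delta+o(1),&c=2.\end{cases}$$
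Hence $QV-V\le-1/\psi'(V)$ for the increasing concave function
$$\psi(V)=(1+\varepsilon)N\log[V-(1+2\varepsilon)L]+2V/\varepsilon.$$
By concavity, $\Psi=\psi(V)-\psi(\delta L-1)$ satisfies (i).

For $\beta\ge\gamma$, take $\nu_1=\Delta/2-\varepsilon$ and $\nu_2=(3+a)\Delta/2-\frac12-3\varepsilon$. The drift is $-2\varepsilon+o(1)$ for $c=0$ and $(a-2)\varepsilon+o(1)$ for $c=1$. For $c=2$ it is
$$w(1-2\Delta+o(1))+v\ell\Big[\frac{1-(2+a)\Delta-(1+a)\Delta^2}2+(3+\Delta)\varepsilon+o(1)\Big].$$
If $\kappa<\infty$, the polynomial $\kappa(1-2\Delta)+\frac12[1-(2+a)\Delta-(1+a)\Delta^2]$ decreases on $[0,1]$ and vanishes at $y_*$. If $\kappa=\infty$, both terms of the drift are negative for $\Delta\ge\delta>\frac12$. So for small $\varepsilon$ the drift at $c=2$ is at most $-(w+v\ell)/C$. A suitable multiple of $(V-\min V)/(v\ell)$ satisfies (i).

For (ii), note that the increments of $V$ are $O(\ell)$. For $c=0,1,2$ their second moments are $O(\Delta+w\ell^2)$, $O(\ell)$ and $O(w+v\ell^2)$, respectively. In every case above this is at most $C\ell\,|QV-V|$. Also $|QV-V|/\ell\ge(v\wedge w)/C$. For small $\theta$, Taylor's formula shows that $Y=e^{\theta V/\ell}$ satisfies $QY\le(1-\lambda)Y$ when $d>\delta L$. When $d\le\delta L$, we have $QY\le Ce^{\theta\delta m}$. ∎

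## 5. RANDOM MEDIUM

### 5.1. Estimates Valid in Every Medium

**Lemma 6.** For every $H$, a single component has the following properties.

(i) If its initial measure gives mass at most $p$ to each site, then at any later time each site has mass at most $N^\beta p$.

(ii) For $t\ge T_0$, $Q^t(\xi,\eta)\le2N^\beta2^{-N}$ for all $\xi,\eta$.

(iii) Suppose $d(\xi(0),\eta)\ge R$. The probability that, for some $t\le T$, we have $d(\xi(t),\eta)\le2$ and $|B(\xi(s))|\ge m/2$ for all $s<t$ is at most $e^{-(\log N)^3/C}$.

*Proof.* Part (i) follows from reversibility and $\pi_H(\eta)/\pi_H(\xi)\le N^\beta$.

For (ii), compare with the homogeneous medium, whose spectral gap is $1/N$. Each edge has $\pi_H(\xi)Q(\xi,\xi^i)\ge1/(2NZ_H)$. Hence the Dirichlet form is at least $2^N/Z_H$ times the homogeneous one. The variance is at most $N^\beta2^N/Z_H$ times the homogeneous one. So the gap is at least $N^{-1-\beta}$. As an average of orthogonal projections, $Q$ has no negative eigenvalues. Thus
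$$|Q^t(\xi,\eta)-\pi_H(\eta)|\le N^{\beta/2}e^{-N}\qquad(t\ge T_0).$$
This proves (ii), and shows that the chain mixes by time $T_0$.

For (iii), put $\mu=8R/m$ and $\varphi(\xi)=\mu^{d(\xi,\eta)\wedge R}$. Suppose $|B(\xi)|\ge m/2$ and $d(\xi,\eta)<R$. A jump has probability at least $m/(4N)$, and a jump toward $\eta$ has probability at most $R/N$. A jump away therefore has probability at least $m/(8N)$, which gives $Q\varphi\le\varphi$. At distance at least $R$ we have $Q\varphi\le\varphi+\mu^{R-1}$. Optional stopping bounds the probability in question by $(T+1)\mu^{R-3}$. ∎

### 5.2. Counting Atypical Sites

Let $D\subset\Sigma$, and let $W\subset[0,t]$ be a set of at most $3T$ times. Call $\eta$ a *fresh exception* for $\sigma(\cdot)$ if:

(a) $d(\eta,D)\ge2$, and $d(\eta,\xi(s))\ge3$ for all $s\le t$;

(b) the first time $s$ with $d(\sigma(s),\eta)\le2$ belongs to $W$;

(c) $\eta$ is not typical for $\xi(s')$ for some $s'\in W$.

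**Lemma 7.** Fix $t,W,D$, the starting pair and the colors in $D$, and color the other sites independently as before. For $1\le j\le k$, the probability that there are $j$ distinct fresh exceptions is at most $e^{-j\omega^2m/13}$. The same holds with the components interchanged.

*Proof.* Condition on the noise. Generate $\xi(0),\dots,\xi(t)$, revealing all colors within distance 1 of this path. The unrevealed colors remain independent with their original law.

Fix times $s_1\le\dots\le s_j$ in $W$ and index sets $S_1,\dots,S_j$ of size at most 2. There are at most $(|W|N^2)^j$ choices. Let $\eta_r$ be $\sigma(s_r)$ with the spins in $S_r$ flipped. Generate $\sigma(\cdot)$ step by step, revealing only the colors of the current and proposed sites. In addition, at time $s_r$, before the step, reveal all neighbors of $\eta_r$.

Just before this additional revelation, we know whether $\eta_r$ satisfies (a), has $s_r$ as its time in (b), and differs from $\eta_1,\dots,\eta_{r-1}$. Suppose it does. Then no neighbor of $\eta_r$ lies in $D$ or has been revealed by either path. Two distinct sites share at most two neighbors, so at most $2j\le\omega m/2$ neighbors of $\eta_r$ are known.

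The at most $3|W|$ sets $S$ relevant to (c) are also known. For (2.1) to fail, a binomial variable of mean at most $m$ must deviate from its mean by $\omega m/2$. By Bernstein's inequality, (c) has conditional probability at most $6|W|e^{-\omega^2m/12}$. Multiply over $r$ and sum over the choices. ∎

Define the first time the two *paths* come close:
$$\hat\tau=\inf\{t:d(\sigma(s),\xi(s'))\le2\text{ for some }s,s'\le t\}.$$
A *window* is a time interval of length at most $T$. A site visited by one component during a window is *exceptional* if it is not typical for some site visited by the other component during that window. The window is *tame* if each component has fewer than $k$ exceptional sites, and neither occupies the same site at two times of the window that are $T_0$ or more apart.

Put $n_*=\lfloor e^{m\log^2N}\rfloor$. Let $\mathcal R$ be the event that, whenever $s+T_0\le t\le n_*$, both components at time $t$ are at distance at least 5 from both components at time $s$. Let $\mathcal T$ be the event that $\mathcal R$ holds and every window in $[0,n_*]\cap[0,\hat\tau)$ is tame.

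**Lemma 8.** Under (S), $P(\mathcal T)\to1$. Moreover, uniformly over deterministic windows $[s,t]\subset[0,n_*]$,
$$P\big(t<\hat\tau,\ x(s')\text{ is bad for some }s'\in[s,t]\big)\to0. \tag{5.1}$$

*Proof.* First let $x(0)$ be any deterministic pair. Lemma 6(ii) gives $P(\mathcal R^c)\le n_*^2N^C2^{-N}\le2^{-N/2}$.

On $\mathcal R\cap\{t<\hat\tau\}$, every exceptional site of $[s,t]$ is a fresh exception with $D=\emptyset$ and $W=[(s-T_0)^+,t]$. Lemma 7 with $j=1$ bounds (5.1) by $2^{-N/2}+2e^{-\omega^2m/13}$. With $j=k$ and a sum over windows, it gives
$$P(\mathcal T^c)\le2^{-N/2}+2(n_*+1)^2e^{-N^\alpha m/13}.$$
For the equilibrium start, multiply these bounds by $N^{2\beta}$. This suffices because $\pi_H\times\pi_H$ is at most $N^{2\beta}$ times the uniform law. ∎

### 5.3. Proof of the Lower Bound in Theorem 1

Take $f,F$ from Lemma 3. The next lemma shows that the exceptional sites of a tame window cost only a factor $e^{o(m)}$, however often they are revisited.

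**Lemma 9.** For every $H$ and $t\le T$:

(i) Let $\mathcal K_\eta$ be the event that $\xi(0),\dots,\xi(t)$ include fewer than $k$ distinct sites not typical for $\eta$. Then
$$E^H_\xi[f_\eta(\xi(t));\mathcal K_\eta]\le N^{Ck}f_\eta(\xi).$$

(ii) We have $E_x^H[F(x(t));[0,t]\text{ is tame}]\le N^{Ck^2}F(x)$. If $t=T$, the factor $F(x)$ can be omitted.

*Proof.* (i) Cut the path as follows. Run until the first visit to a site not typical for $\eta$, and call this a *clean piece*. Continue until the last visit to that same site up to time $t$, and call this a *loop*. Make a *single step*. Repeat until time $t$ is reached.

Each atypical site starts at most one loop, so on $\mathcal K_\eta$ there are at most $3k$ pieces. Their endpoint times and types form a *pattern*, and there are at most $N^{Ck}$ patterns.

Fix a pattern, so that the cutting times are deterministic. Keep only two requirements: all sites of a clean piece before its end are typical for $\eta$, and each loop ends where it starts. Each requirement concerns one piece, so the Markov property applies at the cutting times.

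By Lemma 3(iii) and $f\ge1$, a clean piece multiplies the restricted expectation of $f_\eta$ by at most $1+CT$. A loop multiplies it by at most 1, and a single step by at most $N$. Summing over patterns proves (i).

(ii) Now let a clean piece end at the first bad pair. At that time some component is not typical for the other. Choose it, with preference for $\sigma$. Let the loop run until that component's last visit to its present site. Make a single step and repeat. In a tame window there are fewer than $2k$ loops. There are again at most $N^{Ck}$ patterns, which now also record the chosen components.

Fix a pattern. A single step multiplies $F$ by at most $N^C$. For a clean piece of length $s$, Lemma 3(ii) gives
$$E_x^H[F(x(s));x(0),\dots,x(s-1)\text{ good}]\le(1-\lambda)^sF(x)+C/\lambda\le N^CF(x). \tag{5.2}$$

Consider a loop in which, say, $\sigma$ starts and ends at $\eta$. At both ends, $F$ lies between $f_\eta(\xi)/N$ and $Cf_\eta(\xi)$. By tameness, $\xi$ visits fewer than $k$ sites not typical for $\eta$ during the loop. Since $\xi$ is by itself a Markov chain, part (i) bounds the factor for this loop by $N^{Ck}$. Multiplying over pieces and summing over patterns gives the first claim.

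If $t=T$, recall that every loop in a tame window is shorter than $T_0$. Some clean piece therefore has length at least $(T-2kT_0)/(2k+1)\ge N^2/\lambda$. Since $F\le Ce^N$, the middle expression in (5.2) is at most $N^C$ for this piece, whatever its starting pair. Discard the earlier pieces and bound the later ones as before. ∎

**Lemma 10.** Assume (S), and let $\varepsilon>0$. There is an event $\mathcal T'$ with $P(\mathcal T')\to1$ such that, for all $M$ and all $n\le n_*$,
$$P(d(n)\le M,\ n<\hat\tau,\ \mathcal T')\le e^{-\Phi_N(M)+\varepsilon m}, \tag{5.3}$$
$$P(\hat\tau\le n,\ \mathcal T')\le n\,e^{-\Phi_N(0)+\varepsilon m}. \tag{5.4}$$

*Proof.* Apply Lemma 3 with $\varepsilon/2$, and let $\mathcal T'=\mathcal T\cap\{d(0)\ge\delta_1L\}$. For the equilibrium start, the density bound $N^{2\beta}$ and Hoeffding's inequality show that $d(0)/N\to\frac12$ in probability. So $P(\mathcal T')\to1$ under (S).

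On $\mathcal T'$ we have $F(x(0))\le C$. Apply Lemma 9(ii) to the window $[(n-T)^+,n]$ to obtain
$$E[f(d(n));\ n<\hat\tau,\ \mathcal T']\le N^{Ck^2}.$$
Markov's inequality and (3.1) give (5.3).

Now suppose that $\mathcal T'$ holds and $\hat\tau=t+1\le n$. Up to interchanging the components, there is an $s\le t$ with $d(\xi(t),\sigma(s))\le4$. The event $\mathcal R$ forces $t-s<T_0$. Both $[(s-T)^+,s]$ and $[s,t]$ are tame.

For fixed $s,t$, apply Lemma 9(i) on the second window with $\eta=\sigma(s)$, and then Lemma 9(ii) on the first. This bounds the probability by $N^{Ck^2}/f(4)$. Use $f(4)\ge N^{-4}f(0)$ and (3.1), and sum over the at most $nT_0$ choices of $(s,t)$. ∎

Take $n=\lfloor e^{\Phi_N(M)-2\varepsilon m}\rfloor$, which is at most $n_*$. Sum (5.3) over the times up to $n$, add (5.4), and use $\Phi_N(0)\ge\Phi_N(M)$. For $M=M_N$ as in Theorem 1 we have $\Phi_N(M_N)\ge m/C$. So, for small $\varepsilon$,
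$$P\big(\tau(M_N)\le e^{\Phi_N(M_N)-2\varepsilon m}\big)\to0. \tag{5.5}$$

### 5.4. Restarting from an Arbitrary Pair

The upper bound requires repeated attempts, and hence an estimate that is uniform in the starting pair. Put $t_1=10R$. For a starting pair with $c=0$, let $\mathcal L$ be the event that:

- $i(t)\notin B(\sigma(t))\cup B(\xi(t))$ for all $t<t_1$;
- each component jumps at least $R$ times by time $t_1$.

On $\mathcal L$ the pair follows the homogeneous dynamics up to time $t_1$. In particular, $c$ stays 0 and $d$ does not increase. Let $\rho$ be the first time $t\ge t_1$ at which $x(t)$ is bad.

**Lemma 11.** With $\bar P$-probability tending to one, $H$ has the following properties.

(i) From any pair, with probability at least $v^2/4$, a pair with $c=0$ is reached within two steps without increasing $d$.

(ii) For every pair $x$ with $c=0$, we have $P_x^H(\mathcal L)\ge N^{-C}$ and
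$$P_x^H\big(\mathcal L,\ \rho\le T,\ \rho<\tau(d_0)\big)\le e^{-(\log N)^3/C}. \tag{5.6}$$

*Proof.* **1.** We have $\bar P(\max_\sigma|B(\sigma)|\ge j)\le4^Nw^j$. Hence $\max_\sigma|B(\sigma)|\le3N/(\gamma\log N)$ with probability tending to one. Assume this bound in the present step only.

If $c>0$, then with probability at least $v/2$ the chosen index lies outside $B(\sigma)\cup B(\xi)$ and a given black component flips. This lowers $c$. If the spins agreed, the other component flips too, so $d$ does not increase. This proves (i).

In the homogeneous dynamics, the number of jumps of a component up to time $t_1$ is binomial with parameters $10R$ and $\frac12$. Therefore
$$P_x^H(\mathcal L)\ge(1-C/\log N)^{10R}-2e^{-3R}\ge N^{-C}.$$

**2.** For a simple random walk to be at $\eta$ after $j$ steps, at least $j/2$ of its steps must go toward $\eta$ from distance at most $j$. Thus, for every $H$ and $\eta$,
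$$P_x^H(\mathcal L,\ \sigma(t_1)=\eta)\le\max_{R\le j\le10R}2^j(j/N)^{j/2}\le N^{-R/3}, \tag{5.7}$$
and likewise for $\xi$.

**3.** Fix $x$. Let $\mathcal E$ be the event in (5.6), taken to be empty unless both sites of $x$ are white. Fix a set $D$ with $|D|\le8N^2T$ and arbitrary colors on it. We claim that, averaged over the other colors, $\mathcal E$ has probability at most $e^{-(\log N)^3/C}$. On $\mathcal E$, one of three things happens.

*A component comes within distance 1 of $D$ during $[t_1,T]$.* By (5.7) and Lemma 6(i), this contributes at most $N^{C-R/3}$.

*We have $\hat\tau\le\rho$.* Since $d(0)>d_0$, we have $\hat\tau>t_1$. Up to interchanging the components, $d(\xi(\hat\tau),\sigma(s))\le2$ for some $s\le\hat\tau$. At time $s\vee t_1$, the distance from $\xi$ to $\sigma(s)$ is at least $d_0-t_1\ge R$. All pairs at times in $[s\vee t_1,\hat\tau)$ are good. Lemma 6(iii), summed over $s\le T$, gives the required bound.

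*Neither of the above occurs.* Then, if $\rho=t$, one component of $x(t)$ is a fresh exception with $W=[0,t]$. By Lemma 7, this contributes at most $2(T+1)e^{-\omega^2m/13}$.

This proves the claim.

**4.** Run $N$ copies of the pair from $x$ up to time $T$, one after another, in the same medium with independent noises. After each run, reveal all colors within distance 1 of its two paths. This determines whether that run lies in $\mathcal E$. It leaves the other colors independent with their original law, and it reveals at most $8N^2T$ sites in total. By Step 3,
$$\bar E\big[P_x^H(\mathcal E)^N\big]\le e^{-N(\log N)^3/C}.$$
By Markov's inequality, $P_x^H(\mathcal E)>e^{-(\log N)^3/(2C)}$ has $\bar P$-probability at most $e^{-N(\log N)^3/(2C)}$. A sum over the $4^N$ pairs proves (5.6). ∎

### 5.5. Proof of the Upper Bound in Theorem 1

In this subsection, $H$ has the properties in Lemma 11.

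**Lemma 12.** Let $(G,\phi)$ be admissible on $[M,M']$, with $M\ge d_0$. Uniformly over pairs $x$ at distance at most $M'$,
$$P_x^H\big(\tau(M)\le N(T+2)\big)\ge e^{-o(m)}\,\phi(M')/\phi(M).$$

*Proof.* Split $[M,M']$ into $O(m/(\log N)^{3/2})$ blocks $[M_-,M_+]$, each satisfying $\log[\phi(M_-)/\phi(M_+)]\le2(\log N)^{5/2}$. It suffices to show that, from any pair with $d\le M_+$,
$$P_x^H(\tau(M_-)\le T+2)\ge N^{-C}\phi(M_+)/\phi(M_-). \tag{5.8}$$
Indeed, these bounds multiply by the strong Markov property, and the product of the factors $N^{-C}$ is $e^{-o(m)}$.

By Lemma 11(i), we may assume $c=0$ and work with time $T$. Put $\mathcal L'=\mathcal L\cap\{\tau(M_-)>t_1\}$. If $P_x^H(\mathcal L')\le\frac12P_x^H(\mathcal L)$, then (5.8) is immediate.

Otherwise let $\vartheta=\tau(M_-)\wedge\rho\wedge T$. On $\mathcal L'$ we have $G(x(t_1))\ge\phi(M_+)$ and $G(x(\vartheta))\le C\phi(M_-)$. Admissibility, optional stopping and (5.6) give
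$$\begin{aligned}
N^{-C}\phi(M_+)-CT&\le E_x^H\big[(1+\lambda)^{-(\vartheta-t_1)}G(x(\vartheta));\mathcal L'\big]\\
&\le C\phi(M_-)\Big[P_x^H(\tau(M_-)\le T)+e^{-(\log N)^3/C}+e^{-N}\Big].
\end{aligned}$$
The last term covers $\vartheta=T$. The term $CT$ is negligible because $\phi(M_+)\ge e^{m/C}$. The last two terms are negligible by the choice of the blocks. This proves (5.8). ∎

*Proof of Theorem 1.* Write $M=M_N$ and take $\varepsilon>0$ small. From an arbitrary pair we descend in five stages, stopping once level $M$ is reached.

1. *Down to $(y_*+\varepsilon)L$.* First use Lemma 11(i) to reach $c=0$. Given $\mathcal L$, Lemma 5(i) bounds the mean of $[\tau((y_*+\varepsilon)L)\wedge\rho-t_1]^+$ by $t_*\le(T-t_1)/2$. By Markov's inequality and Lemma 11(ii), this stage succeeds within time $T+2$ with probability at least $N^{-C}$.

2. *Down to $(y_*-\varepsilon)L$.* Use Lemmas 4(i) and 12.

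3. *Down to $M\vee\varepsilon L$.* Use Lemmas 4(ii) and 12. If $\beta>2\gamma$, so that $h=0$, use Lemma 4(i) instead of 4(ii).

4. *Down to $M\vee d_0$.* Use Lemmas 4(i) and 12.

5. *Down to $M$.* A step with $i(t)\in I$ and $U(t)\le v$ removes a disagreement in any medium. So this stage succeeds within $d_0$ steps with probability at least $(v/N)^{d_0}=e^{-o(m)}$.

Compare the negative logarithms of these probability bounds with the corresponding terms of (1.3). Up to $o(m)$, the excesses in stages 2, 3 and 4 are at most
$$2m\log\frac{y_*+\varepsilon}{y_*-\varepsilon},\qquad2m\varepsilon\int_0^{y_*}\frac hy\,dy,\qquad2m\int_0^\varepsilon\frac hy\,dy,$$
respectively. Here we used $\sqrt\omega\log N\to0$. Thus, for every $\varepsilon'>0$ and large $N$,
$$\min_xP_x^H\big(\tau(M)\le5N(T+2)\big)\ge e^{-\Phi_N(M)-\varepsilon'm}.$$
Repeating the attempt gives $\max_xE_x^H\tau(M)\le e^{\Phi_N(M)+2\varepsilon'm}$. Together with Markov's inequality and (5.5), this proves (1.4).

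By (5.5), with $\bar P$-probability tending to one, the conditional probability given $H$ that $\tau(M)>e^{\Phi_N(M)-2\varepsilon m}$ is at least $\frac12$. This gives the matching lower bound for the worst-case mean.

It remains to evaluate $\Phi_N$. Since $m/L\to0$, Riemann summation gives (1.5). Comparison with an integral gives
$$\sum_{0<d<y_*L}\log(1+2m/d)=2m\big[\log(y_*\ell/2)+1\big]+o(m).$$
The $d$th term of this sum exceeds that of $\Phi_N(0)$ by at most $2mh(d/L)/d$. The difference is $(1+o(1))$ times this bound when $d/L$ is bounded away from zero. As $h(y)=O(y)$, the total difference is $2m\int_0^{y_*}h(y)\,dy/y+o(m)$. This proves (1.6). ∎

### 5.6. Proof of Theorems 2 and 3

*Proof of Theorem 2.* Let $\rho_0$ be the first time the pair is bad. By (5.1) and (5.4), $P(\rho_0\le T)\to0$. By Lemma 5(i),
$$E[\tau(\delta L)\wedge\rho_0]\le t_*=o(T).$$
Hence $\tau(\delta L)\wedge\rho_0=\tau(\delta L)$ with probability tending to one. Part (ii) follows from Markov's inequality.

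For (i), let $t=\lfloor(1-\varepsilon)(\gamma-\beta)N\log N\rfloor$. Count the initial disagreements whose index has not been chosen by time $t$. Given $x(0)$ with $d(0)\ge N/3$, this count has mean $d(0)(1-1/N)^t\gg L$. Its variance is at most its mean, because the indicators are negatively correlated. So $P(\tau(\delta L)>t)\to1$.

The nonnegative variable $X_N=[\tau(\delta L)\wedge\rho_0]/[(\gamma-\beta)N\log N]$ therefore satisfies $P(X_N<1-\varepsilon)\to0$ for every $\varepsilon>0$. Also $\limsup EX_N\le1$, since $\varepsilon$ in Lemma 5 is arbitrarily small. These two facts imply $X_N\to1$ in probability. ∎

*Proof of Theorem 3.* By (5.4) with $\varepsilon/2$, we have $P(\hat\tau\le t_N)\to0$. For $\delta<y_*$ we have $\Phi_N(\delta L)\ge m/C$. So (5.3), with a sufficiently small parameter, gives $P(d(t_N)\le\delta L)\to0$.

Now let $y_*<\delta<\delta'$. By (5.1), the event $\mathcal G$ that all pairs in $[t_N-T,t_N]$ are good has probability tending to one. Lemma 5(ii) gives
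$$E[Y(x(t_N));\mathcal G]\le C(1-\lambda)^Te^{\theta N}+Ce^{\theta\delta m}/\lambda\le N^Ce^{\theta\delta m}.$$
Hence $P(d(t_N)\ge\delta'L,\ \mathcal G)\le N^Ce^{-\theta(\delta'-\delta)m}\to0$. ∎

## REFERENCES

1. E. P. Bernard, C. Chanal, and W. Krauth, Damage spreading and coupling in Markov chains, arXiv:1010.1195 (2010).
2. C. Bordenave, P. Caputo, and J. Salez, Random walk on sparse random digraphs, *Probab. Theory Relat. Fields* **170**:933–960 (2018).
3. M. Cassandro, A. Galves, and P. Picco, Dynamical phase transitions in disordered systems: The study of a random walk model, *Ann. Inst. H. Poincaré Phys. Théor.* **55**:689–705 (1991).
4. B. Derrida and G. Weisbuch, Dynamical phase transitions in 3-dimensional spin glasses, *Europhys. Lett.* **4**:657–662 (1987).
5. A. Frigessi and F. den Hollander, A dynamical phase transition in a caricature of a spin glass, *J. Stat. Phys.* **75**:585 (1994).
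6. B. Hajek, Hitting-time and occupation-time bounds implied by drift analysis with applications, *Adv. Appl. Probab.* **14**:502–525 (1982).
7. R. Holley and D. Stroock, Logarithmic Sobolev inequalities and stochastic Ising models, *J. Stat. Phys.* **46**:1159–1194 (1987).
8. K. Hukushima and W. Krauth, Damage spreading and coupling in spin glasses and hard spheres, arXiv:2410.05544 (2024).
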